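\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\diam}{diam}

\title{A dimension-free upper bound on\\the diameters of subset partition graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gallagher and Kim showed that a $d$-dimensional subset partition graph on $n$ symbols with dimension reduction has diameter at most $(n-d)^{1+\log_2d}$. We prove the bound $(n-d)^{O(\sqrt{\log(2+h)})}$, where $h$ is the smallest of three numbers: the VC-dimension of the underlying family of $d$-sets, $\log M/\log(n-d)$ for $M$ the size of that family, and $d/\log(n-d)$. Thus the dimension can be removed from the exponent. In particular, for every $\varepsilon>0$, the diameter is at most $M^{\varepsilon}$ times a polynomial in $n-d$ that depends only on $\varepsilon$.
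\end{abstract}

\section{Introduction}

The simplex algorithm walks along edges of a polyhedron, so the diameter of the polyhedron's graph limits what any pivot rule can achieve. Hirsch proposed that a $d$-dimensional polyhedron with $n$ facets has diameter at most $n-d$. Klee and Walkup (see~\cite{KW}) refuted this for unbounded polyhedra, and Santos (see~\cite{Santos}) refuted it for polytopes. The Polynomial Hirsch Conjecture asks instead for a bound polynomial in $n$ and $d$.

The classical upper bounds use little more than the fact that every face has a connected graph. Eisenbrand, H\"ahnle, Razborov, and Rothvo\ss{} (see~\cite{EHRR}) isolated this fact in their connected layer families, and Kim (see~\cite{Kim}) built it into subset partition graphs under the name dimension reduction. Both abstractions admit examples of almost quadratic diameter (see~\cite{EHRR} and~\cite{BK}). The survey~\cite{SantosSurvey} describes this line of work.

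For polyhedra, the quasi-polynomial bound of Kalai and Kleitman in~\cite{KK} was sharpened to $(n-d)^{\log_2d}$ by Todd in~\cite{Todd}, and further in~\cite{SK} and~\cite{Sukegawa}. Recently, Liu, Ge, and Ye (see~\cite{LGY}) obtained the exponents $\log_2(d/\ln^2d)+O(1)$ and $\frac12\log_2(n-d)+O(1)$. For subset partition graphs with dimension reduction, Gallagher and Kim proved the bound $(n-d)^{1+\log_2d}$ in~\cite{GK}. Benedetti and Menara (see~\cite[Theorem~2.1]{BM}) showed that a connected layer family has at most
\[
(n-d+1)\binom{\lfloor\log_2(n-d+1)\rfloor+d-1}{d-1}
\]
layers; see~\cite{GKtail} for related binomial bounds. All of these results come from the Kalai--Kleitman recursion, and all have an exponent of order $\log d$ when $n\geq 2d$ is polynomial in $d$.

This note shows that the diameter is controlled by the complexity of the family of $d$-sets, which may be far smaller than the dimension. Suppose the family has $M$ members and VC-dimension $D$. We prove that the diameter is at most
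\[
(n-d)^{C\sqrt{\log_2(2+h)}},\qquad
h=\min\left\{D,\ \frac{\log_2M}{\log_2(n-d)},\ \frac{d}{\log_2(n-d)}\right\},
\]
for an absolute constant $C$. (See Theorem~\ref{theorem:main}.) The first two terms give bounds in which the exponent does not involve $d$. For example, if $M$ is quasi-polynomial in $n$, then the diameter is at most $n^{O(\sqrt{\log\log n})}$ in every dimension. The third term applies to every family. It gives the exponent $O(\sqrt{\log d})$ at worst, and this exponent decreases to a constant as $\log n$ approaches $d$.

\section{Preliminaries and notation}

Logarithms are to base $2$ unless written $\ln$, and all implied constants are absolute. Let $S$ be a set of $n$ \emph{symbols} and let $\A$ be a nonempty family of $d$-element subsets of $S$, called \emph{$d$-sets}. A \emph{$d$-dimensional subset partition graph} of $\A$ is a connected graph $G$ whose vertices are the blocks of a partition of $\A$. For $F\subseteq S$, the \emph{restriction} $G_F$ is the subgraph induced by the blocks in which some $d$-set contains $F$. The graph has \emph{dimension reduction} if every nonempty restriction is connected. Graphs of pointed simple polyhedra and dual graphs of normal simplicial complexes are examples, with one $d$-set in each block.

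Given a map $\lambda\colon\A\to\mathbb{Z}$, put
\[
I(F)=\{\lambda(A) : F\subseteq A\in\A\}.
\]
The pair $(\A,\lambda)$ is a \emph{connected layer family} if every $I(F)$ is an interval of integers, possibly empty. Its \emph{layers} are the nonempty fibers of $\lambda$. If $G$ has dimension reduction and $\lambda(A)$ is the distance from a fixed vertex to the block of $A$, then $(\A,\lambda)$ is a connected layer family. This is because $G_F$ is connected and distances change by at most one along an edge.

We use the following terms for a connected layer family.
\begin{itemize}
\item A {\bf window} is a pair $P=(F,W)$, where $W$ is a nonempty subinterval of $I(F)$. Its {\bf length} is $|W|$. We write $\A(P)$ for the family of all $A\in\A$ with $F\subseteq A$ and $\lambda(A)\in W$.
\item A {\bf subwindow} of $P$ is a window $(F',W')$ with $F'\supseteq F$ and $W'\subseteq W$.
\item A set $X$ is {\bf available} in $P$ if $X\subseteq A\setminus F$ for some $A\in\A(P)$. Equivalently, $X\cap F=\emptyset$ and $I(F\cup X)$ meets $W$. We write $N(P)$ for the union of the available sets.
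\item The {\bf complexity} of $P$ is $\Psi(P)=\min\{d-|F|,\ \log|\A(P)|\}\geq0$.
\end{itemize}
Subsets of available sets are available. If $P'=(F',W')$ is a subwindow of $P$, then $F'\setminus F$ is available in $P$, and so is every set available in $P'$. Hence $N(P')\subseteq N(P)$, and also $\Psi(P')\leq\Psi(P)$. Finally,
\begin{equation}\label{eq:trivial}
|W|\leq|\A(P)|\leq2^{|N(P)|}.
\end{equation}

A set $X$ is \emph{shattered} by $\A$ if every subset of $X$ has the form $A\cap X$ with $A\in\A$. The \emph{VC-dimension} of $\A$ is the largest size of a shattered set. The Sauer--Shelah lemma (see~\cite{Sauer} and~\cite{Shelah}) states that a family of VC-dimension at most $D$ on at most $\nu$ symbols has at most $\sum_{i\leq D}\binom{\nu}{i}\leq(\nu+1)^D$ members.

In this language, the argument of Kalai and Kleitman halves $|N(P)|$ at the cost of a factor $O(d)$ in length. We will instead pay a factor $2^{O(k^2)}$, for a free parameter $k$. In return, we either divide $|N(P)|$ by $2^k$ or lower $\Psi(P)$ by almost $2^{k^2}$. Several ingredients are borrowed. Lemma~\ref{lemma:split} extends the two-ended pigeonhole step of~\cite{KK} from symbols to sets of symbols. The use of random samples follows Haussler and Welzl~\cite{HW} and Clarkson~\cite{Clarkson}, and the union bound over short records is the sample compression idea of Littlestone and Warmuth~\cite{LW}. The random signs in Lemma~\ref{lemma:small} come from Spencer's analysis of the liar and tenure games in~\cite{Spencer}.

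\section{Maximal diameter of subset partition graphs}

In the lemmas below, a connected layer family is fixed and $\ell$ is a positive integer. The integer $k$ is at least an absolute constant $k_0\geq5$, which we take large enough for the two estimates where it is invoked.

\begin{lemma}\label{lemma:split}
Let $V_j$, for $j\in J$, be finitely many disjoint sets of symbols, let $t_j>0$, and put $\sigma=\sum_j(|V_j|/t_j)^2$. Let $P=(F,W)$ be a window of length at least $(1+2\sigma)\ell$. Then there are
\begin{itemize}
\item a set $H\subseteq\bigcup_jV_j$ available in $P$,
\item subwindows $P^{-}=(F\cup H,W^{-})$ and $P^{+}=(F\cup H,W^{+})$ of length $\ell$, and
\item decompositions $V_j=V_j^-\sqcup V_j^+$,
\end{itemize}
such that, for each sign $s$ and each $j$, every set available in $P^s$ has fewer than $t_j$ symbols in $V_j^s$.

Moreover, these can be chosen by a rule with the following property. For any $J'\subseteq J$, the sets $H$, $W^\pm$, and $V_j^\pm$ for $j\in J'$ are determined by $P$, $\ell$, the pairs $(V_j,t_j)$ for $j\in J'$, and the set $H\setminus\bigcup_{j\in J'}V_j$.
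\end{lemma}
\begin{proof}
Fix once and for all a linear order on the subsets of $S$. Give each symbol of $V_j$ the weight $|V_j|/t_j^2$, and write $w(X)$ for the weight of a set $X$. The total weight is $\sigma$. Among the subsets of $\bigcup_jV_j$ that are available in $P$, let $H$ be the first to maximize
\begin{equation}\label{eq:score}
|I(F\cup H)\cap W|+2\ell\,w(H).
\end{equation}
Put $W'=I(F\cup H)\cap W$. Comparison with the empty set gives $|W'|\geq|W|-2\ell\sigma\geq\ell$. Let $W^-$ and $W^+$ consist of the first $\ell$ and the last $\ell$ elements of $W'$.

Suppose $X\subseteq\bigcup_jV_j$ is available in both $P^-$ and $P^+$. Then $I(F\cup H\cup X)\cap W$ is a subinterval of $W'$ that meets both $W^-$ and $W^+$. It therefore misses at most $2(\ell-1)$ elements of $W'$, and the maximality of $H$ forces $w(X)<1$.

Now fix $j$. Choose disjoint subsets $X_1,\dots,X_a$ of $V_j$, each available in $P^-$ and of size at least $t_j$, always taking the first possible set and continuing as long as possible. Let $V_j^+$ be their union and let $V_j^-=V_j\setminus V_j^+$. Since the process stopped, every set available in $P^-$ has fewer than $t_j$ symbols in $V_j^-$. If $X$ is available in $P^+$, then each $X\cap X_i$ is available in both subwindows. Hence, when $a\geq1$,
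\[
\frac{|V_j|}{t_j^2}\,|X\cap V_j^+|=\sum_{i=1}^aw(X\cap X_i)<a\leq\frac{|V_j|}{t_j}.
\]
Thus $|X\cap V_j^+|<t_j$, which also holds when $a=0$.

For the last assertion, let $Y=H\setminus\bigcup_{j\in J'}V_j$. Then $H$ is the first maximizer of~\eqref{eq:score} among the available sets $Y\cup X$ with $X\subseteq\bigcup_{j\in J'}V_j$. The weight of $Y$ adds the same constant for all these sets, so it need not be known. Once $H$ is found, the construction gives $W^\pm$ and the sets $V_j^\pm$ for $j\in J'$.
\end{proof}

\begin{lemma}\label{lemma:sample}
Let $B$ be a finite set, let $0<p\leq1$, and let $(Y_a,Z_a)$ be a finite family of pairs of disjoint subsets of $B$ with $\sum_ap^{|Y_a|}\leq e^{\xi}/8$. Form $U\subseteq B$ by keeping each element independently with probability $p$. With probability at least $3/8$, one has $|U|\leq2p|B|$ and
\[
p|Z_a|\leq2(|Z_a\cap U|+\xi)\quad\text{for every $a$ with }Y_a\subseteq U.
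\]
\end{lemma}
\begin{proof}
We have $\mathbb{E}\,e^{-|Z_a\cap U|}=(1-p+p/e)^{|Z_a|}\leq e^{-p|Z_a|/2}$. By Markov's inequality, the event $|Z_a\cap U|<p|Z_a|/2-\xi$ has probability at most $e^{-\xi}$. It is independent of the event $Y_a\subseteq U$, which has probability $p^{|Y_a|}$. So the displayed condition fails with probability at most $1/8$. The bound on $|U|$ fails with probability at most $1/2$, again by Markov's inequality.
\end{proof}

The next lemma makes almost all symbols of a small set $U$ unavailable. Its proof moves symbols through a sequence of classes, each of which meets available sets in fewer symbols than the one before. Each class keeps only a sample of the symbols sent to it, and this keeps the cost of Lemma~\ref{lemma:split} down to $2^{O(k)}$ per use.

\begin{lemma}\label{lemma:small}
Let $U$ be a set of at most $2^{k^2}$ symbols. Every window $P=(F,W)$ of length at least $2^{117k^2}\ell$ has a subwindow $P'=(F',W')$ of length $\ell$ with $F'\setminus F\subseteq U$ and $|N(P')\cap U|\leq4^{-k}|U|$.
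\end{lemma}
\begin{proof}
We may assume that $m=|U|\geq1$. Put $r=9k$, and for $0\leq j\leq k$ put
\[
z_j=2^{k(k-j)},\qquad\pi_j=\min\{1,\ 2^{4k}z_j/m\}.
\]
Thus $z_k=1$ and $\pi_0=1$. Call a chain $U=U_0\supseteq U_1\supseteq\dots\supseteq U_k$ \emph{admissible} if $|U_j|\leq2^j\pi_jm$ for all $j$. In that case $|U_j|\leq2^{6k}z_{j+1}$ for $j<k$.

\smallskip\noindent{\bf Runs.}
An admissible chain and a sequence of signs $s_1,\dots,s_r$ define a \emph{run} of $r$ rounds. A run maintains a window, initially $P$, and disjoint classes $V_j\subseteq U_j$ for $0\leq j\leq k$. Initially $V_0=U$ and the other classes are empty.

In round $i$, apply the rule of Lemma~\ref{lemma:split} to the current window and the classes $V_0,\dots,V_{k-1}$, with $t_j=z_{j+1}$ and with $2^{13k(r-i)}\ell$ in place of $\ell$. This is allowed because $1+2\sigma\leq1+2k\,2^{12k}\leq2^{13k}$ and $13kr=117k^2$. Call the resulting set $H_i$, and pass to the subwindow of sign $s_i$. Then, simultaneously for all $j<k$, remove $V_j^{s_i}$ from $V_j$ and add the \emph{batch} $V_j^{s_i}\cap U_{j+1}$ to $V_{j+1}$. By Lemma~\ref{lemma:split}:
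\begin{quote}
$(*)$\quad From the moment a batch enters $V_j$, it meets every available set in fewer than $z_j$ symbols.
\end{quote}

The final window $P'=(F',W')$ has length $\ell$, and $F'\setminus F\subseteq U$. Write $N=N(P')$, and let $V_j^*$ be the final value of $V_j$. By $(*)$, we have $N\cap V_k^*=\emptyset$. For $1\leq j\leq k$, let $R_j\subseteq U_{j-1}$ be the set of symbols ever removed from $V_{j-1}$, and put $R_{k+1}=\emptyset$. Then
\begin{equation}\label{eq:flow}
U=V_0^*\sqcup R_1,\qquad R_j\cap U_j=V_j^*\sqcup R_{j+1}\quad(1\leq j\leq k).
\end{equation}

\smallskip\noindent{\bf Records.}
Fix $j\geq1$. Let $Y_i=H_i\setminus(V_0\cup\dots\cup V_{j-1})$, with the classes taken at the start of round $i$. The \emph{$j$-record} of the run is $(s_1,\dots,s_r,Y_1,\dots,Y_r)$.

The $j$-record and the sets $U_0,\dots,U_{j-1}$ determine $N$ and $R_j$. Indeed, suppose we know the window and $V_0,\dots,V_{j-1}$ at the start of round $i$. By the last assertion of Lemma~\ref{lemma:split}, the set $Y_i$ then determines $H_i$, the two subwindows, and the decompositions of these classes. The sign $s_i$ and the sets $U_1,\dots,U_{j-1}$ now give the window and $V_0,\dots,V_{j-1}$ after the round.

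Records are short. Each symbol of $Y_i$ belongs to a batch that entered some $V_{j'}$ with $j'\geq j$ before round $i$. The symbols of such a batch that are later added to the first coordinate of the window form a set that was available when the batch entered. By $(*)$, there are fewer than $z_{j'}$ of them. Each class receives at most $r$ batches, so
\[
\sum_i|Y_i|\leq r(z_j+\dots+z_k)\leq2rz_j.
\]
Hence the number of $j$-records, over all runs, is at most $2^r(rm+1)^{2rz_j}$. The natural logarithm of this number is $O(k^3z_j)$. Since $k\geq k_0$, the number is at most $\exp(2^{k-2}z_j)/8$.

\smallskip\noindent{\bf Choice of the chain.}
Put $p_j=\pi_j/\pi_{j-1}$ and $\xi_j=2^{-3k-2}\pi_jm$. We choose $U_1,\dots,U_k$ in turn, so that $|U_j|\leq2p_j|U_{j-1}|$ and so that
\begin{equation}\label{eq:faithful}
p_j|N\cap R_j|\leq2(|N\cap R_j\cap U_j|+\xi_j)
\end{equation}
holds in every run whose chain begins with $U_0,\dots,U_j$.

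If $\pi_j=1$, take $U_j=U_{j-1}$. Otherwise $\xi_j=2^{k-2}z_j$. As we range over all runs whose chains begin with $U_0,\dots,U_{j-1}$, the set $N\cap R_j$ depends only on the $j$-record. It therefore takes at most $e^{\xi_j}/8$ values $Z\subseteq U_{j-1}$. Lemma~\ref{lemma:sample}, applied to $U_{j-1}$, the probability $p_j$, and the pairs $(\emptyset,Z)$, provides $U_j$. The resulting chain is admissible, and we fix it.

Put $b_j=|N\cap R_j|/\pi_{j-1}$. For any signs, \eqref{eq:flow} and~\eqref{eq:faithful} give $|N\cap U|\leq|V_0^*|+b_1$ and
\[
b_j\leq2b_{j+1}+\frac{2(|N\cap V_j^*|+\xi_j)}{\pi_j}\qquad(1\leq j\leq k).
\]
Since $b_{k+1}=0$ and $N\cap V_k^*=\emptyset$, it follows that
\begin{equation}\label{eq:count}
|N\cap U|\leq\sum_{j=0}^{k-1}\frac{2^j|V_j^*|}{\pi_j}+\sum_{j=1}^k\frac{2^j\xi_j}{\pi_j}
\leq\sum_{j=0}^{k-1}\frac{2^j|V_j^*|}{\pi_j}+\frac12\,4^{-k}m.
\end{equation}

\smallskip\noindent{\bf Choice of the signs.}
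Choose the signs independently and uniformly. Let $j<k$ and $x\in U_j$. If $x\in V_j^*$, then $x$ lay in $V_0\cup\dots\cup V_{k-1}$ throughout the run, and it was removed from its class in exactly $j$ rounds. In each round, the decompositions depend only on the earlier signs, and exactly one of the two signs removes $x$. So the set of these $j$ rounds determines all the signs, and $x\in V_j^*$ has probability at most $\binom rj2^{-r}$. The last sum in~\eqref{eq:count} therefore has expectation at most
\[
m\sum_{j=0}^{k-1}4^j\binom rj2^{-r}\leq4^{k-1}m\left(\frac{9e}{2^9}\right)^k\leq\frac14\,4^{-k}m.
\]
Here we used $\sum_{j\leq k}\binom rj\leq(er/k)^k$ and $9e<32$. Some choice of signs thus gives $|N\cap U|\leq4^{-k}m$.
\end{proof}

We will apply Lemma~\ref{lemma:small} to a random sample of $N(P)$. First we arrange that a typical $d$-set contains little of that sample.

\begin{lemma}\label{lemma:sparse}
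Let $P$ be a window of length at least $2^{22k^2}\ell$, and let $\nu=|N(P)|$. There are a subwindow $P_1$ of length $\ell$ and a set $B\subseteq N(P)$ such that $|N(P)\setminus B|\leq4^{-k}\nu$ and every set available in $P_1$ has at most $2^{-4k}\nu$ symbols in $B$.
\end{lemma}
\begin{proof}
By~\eqref{eq:trivial}, we have $\nu\geq1$. Start with $V=N(P)$ and $B=\emptyset$, and perform $2k$ rounds. In round $i$, apply Lemma~\ref{lemma:split} to the single class $V$, with $t=2^{-5k}\nu$ and with $2^{11k(2k-i)}\ell$ in place of $\ell$. This is allowed because $1+2\cdot2^{10k}\leq2^{11k}$. Choose a sign $s$ with $|V^s|\geq|V|/2$, pass to the subwindow of that sign, and move $V^s$ from $V$ to $B$. At the end, $|V|\leq4^{-k}\nu$, and every available set has at most $2kt\leq2^{-4k}\nu$ symbols in $B$.
\end{proof}

\begin{lemma}\label{lemma:dichotomy}
Put $L=2^{140k^2}$ and $\Delta=2^{k^2-4k}$. Every window $P$ of length at least $L\ell$ has a subwindow $P'$ of length $\ell$ such that
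\[
|N(P')|\leq2^{-k}|N(P)|\qquad\text{or}\qquad\Psi(P')\leq\Psi(P)-\Delta.
\]
\end{lemma}
\begin{proof}
Put $\nu=|N(P)|$, $m=2^{k^2}$, and $L_0=2^{117k^2}$. If $\nu\leq m$, apply Lemma~\ref{lemma:small} with $U=N(P)$. So assume that $\nu>m$. Lemma~\ref{lemma:sparse} gives a set $B$ and a subwindow $P_1=(F_1,W_1)$ of length $2L_0\ell$. Cut $W_1$ into $2L_0$ consecutive intervals of length $\ell$, called \emph{cells}. Put
\[
p=\frac{m}{2\nu},\qquad z=2^{-3k}m=2^k\Delta,\qquad\xi=4^{-k}m=2^kz,
\]
and form $U\subseteq B$ by keeping each symbol independently with probability $p$. We need two properties of $U$.

First, consider all windows $(F_1\cup Y,K)$ in which $K$ is a cell, $Y\subseteq B$, and $|Y|<z$. Each such choice of $Y$ and $K$ gives a pair $(Y,\,N(F_1\cup Y,K)\cap B)$ of disjoint sets. The sum of $p^{|Y|}$ over these pairs is at most
\[
2L_0\sum_{y<z}(p\nu)^y\leq2L_0m^z.
\]
The natural logarithm of this is $O(k^2z)$, so the sum is at most $e^\xi/8$ because $k\geq k_0$. Hence the conclusions of Lemma~\ref{lemma:sample} hold with probability at least $3/8$. They include $|U|\leq m$.

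Second, call $A\in\A(P_1)$ \emph{heavy} if $|(A\setminus F_1)\cap U|\geq z$. The set $A\setminus F_1$ has at most $2^{-4k}\nu$ symbols in $B$, so
\[
\mathbb{E}\,2^{|(A\setminus F_1)\cap U|}\leq(1+p)^{2^{-4k}\nu}\leq e^{\Delta/2}\leq2^\Delta.
\]
Thus $A$ is heavy with probability at most $2^{\Delta-z}$. By Markov's inequality, with probability at least $7/8$ the number of heavy sets is at most
\begin{equation}\label{eq:heavy}
8\cdot2^{\Delta-z}|\A(P_1)|\leq2^{-\Delta}|\A(P)|.
\end{equation}

Fix $U$ with both properties. Lemma~\ref{lemma:small} gives a subwindow $(F_1\cup Y,W_2)$ of $P_1$ of length $2\ell$, with $Y\subseteq U\setminus F_1$, in which at most $4^{-k}m$ symbols of $U$ are available. The interval $W_2$ contains a cell $K$. Let $P'=(F_1\cup Y,K)$.

Suppose that $|Y|\geq z$. Then every member of $\A(P')$ is heavy, so~\eqref{eq:heavy} gives $\log|\A(P')|\leq\log|\A(P)|-\Delta$. The first coordinate of the window has also grown by at least $z\geq\Delta$ symbols. Hence $\Psi(P')\leq\Psi(P)-\Delta$.

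Suppose instead that $|Y|<z$. Since $Y\subseteq U$, the first property gives
\[
|N(P')\cap B|\leq\frac2p\bigl(|N(P')\cap U|+\xi\bigr)\leq8\cdot4^{-k}\nu.
\]
Adding the symbols outside $B$, we obtain $|N(P')|\leq9\cdot4^{-k}\nu\leq2^{-k}\nu$.
\end{proof}

\begin{lemma}\label{lemma:window}
There is an absolute constant $C_0$ such that, for $\nu\geq2$, every window $P=(F,W)$ with $|N(P)|\leq\nu$ satisfies
\[
\frac{\log|W|}{\log\nu}\leq C_0\sqrt{\log\left(2+\frac{\Psi(P)}{\log\nu}\right)}.
\]
\end{lemma}
\begin{proof}
Put $x=\Psi(P)/\log\nu$. Let $k\geq k_0$ be the least integer with $2^{k^2-4k}\geq kx$, so that $k=O(\sqrt{\log(2+x)})$. By~\eqref{eq:trivial} we have $x\leq\nu$, and hence also $k=O(\log\nu)$. Let $L$ and $\Delta$ be as in Lemma~\ref{lemma:dichotomy}.

As long as the current window has length $T\geq2L$, use that lemma to pass to a subwindow of length $\lfloor T/L\rfloor\geq\max\{2,T/(2L)\}$. Every window obtained has an available symbol, by~\eqref{eq:trivial}, and has nonnegative complexity. So the first alternative of the lemma occurs at most $(\log\nu)/k$ times, and the second at most $\Psi(P)/\Delta\leq(\log\nu)/k$ times. The last window has length less than $2L$. Therefore
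\[
\log|W|\leq\left(\frac{2\log\nu}{k}+1\right)\log(2L)\leq141k\,(2\log\nu+k)=O(k\log\nu).\qedhere
\]
\end{proof}

If $n\leq d+1$, then any two $d$-sets lie in equal or adjacent blocks, by dimension reduction. The theorem covers the remaining cases.

\begin{theorem}\label{theorem:main}
There is an absolute constant $C$ with the following property. Let $G$ be a $d$-dimensional subset partition graph of $\A$ on $n\geq d+2$ symbols, with dimension reduction. Let $M=|\A|$, let $D$ be the VC-dimension of $\A$, and put
\[
h=\min\left\{D,\ \frac{\log M}{\log(n-d)},\ \frac{d}{\log(n-d)}\right\}.
\]
Then $\diam(G)\leq(n-d)^{C\sqrt{\log(2+h)}}$.
\end{theorem}
\begin{proof}
Take vertices $u$ and $v$ at distance $\diam(G)$, and form the connected layer family given by distances from $u$. Choose $d$-sets $A\in u$ and $A'\in v$, and put $F=A\cap A'$. The interval $I(F)$ contains $0$ and $\diam(G)$, so $P=(F,\{0,\dots,\diam(G)\})$ is a window. Since $|F|\geq2d-n$, we have $|N(P)|\leq\nu$ for $\nu=2(n-d)\leq(n-d)^2$.

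By definition, $\Psi(P)\leq\min\{d,\log M\}$. Deleting $F$ from the members of $\A(P)$ gives a family of VC-dimension at most $D$ on $N(P)$. The Sauer--Shelah lemma therefore gives $\Psi(P)\leq D\log(\nu+1)\leq2D\log\nu$. Hence $\Psi(P)/\log\nu\leq2h$. Since $\log(2+2h)\leq2\log(2+h)$, Lemma~\ref{lemma:window} proves the theorem with $C=3C_0$.
\end{proof}

\begin{corollary}\label{corollary:tradeoff}
In the setting of Theorem~\ref{theorem:main}, for every $0<\varepsilon\leq\frac12$,
\[
\diam(G)\leq\min\{M,2^d\}^{\varepsilon}\,(n-d)^{O(\sqrt{\log(1/\varepsilon)})}.
\]
\end{corollary}
\begin{proof}
We may assume that $C\geq1$. If $h\leq(C/\varepsilon)^2$, then $\log(2+h)=O(\log(1/\varepsilon))$. Otherwise $h>4$ and $C\sqrt{\log(2+h)}\leq C\sqrt h\leq\varepsilon h$. In this case we use $(n-d)^h\leq\min\{M,2^d\}$.
\end{proof}

The bound in terms of $M$ has a local form, which needs no assumption on the family as a whole.

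\begin{corollary}\label{corollary:layers}
Let $n\geq d+2$ and $g\geq0$. In any connected layer family of $d$-sets on $n$ symbols, the number of layers with at most $(n-d)^g$ members is at most $(n-d)^{O(\sqrt{\log(2+g)})}$.
\end{corollary}
\begin{proof}
Suppose there are $T\geq2$ such layers. Discard the other layers and renumber these consecutively. The result is again a connected layer family. Let $F$ be the intersection of a $d$-set in its first layer with a $d$-set in its last. This gives a window $P$ of length $T$ with $|N(P)|\leq\nu=2(n-d)$ and $\Psi(P)\leq\log T+g\log\nu$. For $y=\log T/\log\nu$, Lemma~\ref{lemma:window} gives
\[
y^2\leq C_0^2\log(2+g+y)\leq C_0^2\bigl(\log(2+g)+2y\bigr).
\]
Hence $y=O(\sqrt{\log(2+g)})$.
\end{proof}

These results apply to pointed simple polyhedra, where $M$ counts vertices, and to normal complexes, where $M$ counts facets. Corollary~\ref{corollary:tradeoff} says that the Polynomial Hirsch Conjecture holds for both classes up to an arbitrarily small power of $M$. Its other half may be compared with the bound $2^{\varepsilon d}(n-d)^{\log(1/\varepsilon)+O(1)}$ for polyhedra, which follows from~\cite[Theorem~2]{MS}. By Corollary~\ref{corollary:layers}, for large $K$, at most $(n-d)^K$ of the nonempty spheres around any vertex contain fewer than $(n-d)^{2^{cK^2}}$ of the $d$-sets, where $c>0$ is absolute.

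The improvement is asymptotic. We have not optimized $C$, and the earlier bounds remain better in small dimensions. The same is true of the Larman-type bound $2^{d-1}(n-d)$ in~\cite[Theorem~2.1]{BM} when $\log n$ exceeds $d$. We prove no lower bound here, and it would be interesting to know how the best possible exponent depends on each of the three quantities that define $h$.

\end{document}
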